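# Short Proofs for Stationary Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulator with an uncertain parameter can be randomized by letting the parameter follow a stationary process. The main mathematical result of Mueller, Akkari, Wood and Gonon (2026) is that, if the update contracts in mean, the randomized simulator has a stationary regime with a stationary filter, and this regime inherits ergodicity from the parameter. Their proof imports an $L^1$ convergence theorem of Stenflo and the ergodicity of a product system. We prove the full result without either import. Existence needs only almost sure convergence and one application of Fatou's lemma. Ergodicity needs only one approximation of an invariant event, and no ergodic theorem. The same proof covers non-uniform contraction. We also prove the two companion results: Doob's theorem, without the Lusin–Souslin theorem, and the contraction of the Heston update, on a larger parameter set.

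## 1 Introduction

A policy trained in simulation can only learn to guard against uncertainty that the simulation contains. If an uncertain parameter $x$ is drawn once per path, the policy can often learn it from the observations, and the uncertainty disappears. Mueller et al. (2026) therefore let the parameter follow a stationary process $X$:

$$
Y_t=F(x,Y_{t-1},W_t)\quad\longrightarrow\quad Y_t=F(X_t,Y_{t-1},W_t),\qquad t\in\mathbb Z, \tag{1}
$$

where $W$ is i.i.d. noise. They ask for *stationary ambiguity*, meaning that the filter $\pi_t=\mathbb P(X_t\in\cdot\mid Y_{\le t})$ is a stationary process. None of their statements is labelled a theorem. We take the main theorem to be the guarantee behind this construction, which is their Propositions 2 and 3 together.

> **Main theorem.** Let $X$ be stationary and independent of $W$, and let $F$ contract in mean in the sense of condition (ii) in Section 3.1. Then the randomized recursion (1) has a solution $Y$ such that $(X,Y)$ and $\pi$ are stationary. If $X$ is ergodic, so is $(X,Y)$.

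The natural candidate for $Y$ is the limit of simulations started further and further in the past. A geometric series shows that this limit exists, but two difficulties remain. First, $F$ need not be continuous in the state, so the limit does not obviously solve the recursion. This is usually handled by establishing convergence in $L^1$ or $L^p$. Second, a pair of independent ergodic processes need not be ergodic. This is usually handled by the theorem that the product of an ergodic and a weakly mixing system is ergodic.

We resolve both difficulties by holding part of the randomness fixed. Our contributions are the following.

1. We give a complete proof of the main theorem that uses no space of random variables, no convergence in mean, and no ergodic theorem (Section 3). It extends to contraction rates that depend on the parameter.
2. We prove the result on vanishing ambiguity, Doob's theorem, without the descriptive set theory used in its standard proof (Section 2).
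3. We shorten the verification for the Heston model, and show that only the long-run variance has to be bounded for a stationary regime to exist (Section 4).

The geometric series is classical, and our proof of filter stationarity only condenses the known one. The simplification lies in the remaining steps, which Section 5 compares with earlier proofs. Propositions 1–3 are numbered as in Mueller et al. (2026). All proofs are in Appendix A, and the main theorem needs only A.1.2 and A.1.3.

## 2 Vanishing ambiguity without a measurable inverse

The parameter space $\mathcal X$ and the observation space $\mathcal Y$ are Polish and carry their Borel $\sigma$-fields. Stationarity always means strict stationarity.

### 2.1 Conditioning by freezing

Let $U$ and $Z$ be random elements, and let the kernel $K$ be a conditional law of $Z$ given $U$. This means that $(U,Z)$ has law $\mathbb P(U\in du)K(u,dz)$.

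> **Freezing.** For every measurable $g\ge0$,
> $$\mathbb E[g(U,Z)\mid U]=\int g(U,z)\,K(U,dz)\quad\text{a.s.} \tag{2}$$

If $U$ and $Z$ are independent, then $K(u,\cdot)$ is the law of $Z$ and (2) is Fubini's theorem. If $Z$ takes values in a Polish space, then $K$ exists for any $U$ (Kallenberg, 2002, Theorems 6.3 and 6.4). This existence is already needed to define the filter.

### 2.2 Static randomization

**Proposition 1 (Doob's theorem).** Let $p$ be a probability kernel from $\mathcal X$ to $\mathcal Y$ such that $x\mapsto p(\cdot\mid x)$ is injective. Let $X$ have any law on $\mathcal X$, and let $Y_1,Y_2,\dots$ be i.i.d. with law $p(\cdot\mid X)$ given $X$. Put $\mathcal G_t=\sigma(Y_1,\dots,Y_t)$. Then, for each measurable $\varphi$ with $\varphi(X)\in L^2$, almost surely

$$
\mathbb P(X\in\cdot\mid\mathcal G_t)\Rightarrow\delta_X
\qquad\text{and}\qquad
\operatorname{Var}(\varphi(X)\mid\mathcal G_t)\to0,
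$$

where $\Rightarrow$ is weak convergence.

The standard proof first writes $X$ as a measurable function of the whole observation sequence. Miller (2018, Section 4) does this with the Lusin–Souslin theorem on injective Borel maps, and remarks that such a deep result seems to be needed.

We skip this step. Freeze the observation sequence. At most one parameter matches its limiting frequencies, and by (2) the posterior is carried by the matching parameters. The posterior is therefore a point mass.

## 3 Stationary ambiguity without convergence in mean

### 3.1 Setup

Let $X=(X_t)_{t\in\mathbb Z}$ take values in $\mathcal X$, and let $W=(W_t)_{t\in\mathbb Z}$ be i.i.d. in a measurable space $\mathcal W$. Let $F:\mathcal X\times\mathcal Y\times\mathcal W\to\mathcal Y$ be measurable. Let $d$ be a complete separable metric on $\mathcal Y$; measurability on $\mathcal Y$ refers to its Borel sets. The assumptions of the main theorem are:

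**(i)** $X$ is stationary, and $X$ and $W$ are independent.

**(ii)** There are $c\in(0,1)$, $M<\infty$ and $y_*\in\mathcal Y$ such that, for all $x,y,\tilde y$,

$$
\mathbb E\,d\big(F(x,y,W_0),F(x,\tilde y,W_0)\big)\le c\,d(y,\tilde y),
\qquad
\mathbb E\,d\big(y_*,F(x,y_*,W_0)\big)\le M .
$$

We do not assume that $X$ is Markov or that $F$ is continuous. On any space of two-sided sequences, $\vartheta$ denotes the left shift.

### 3.2 Stationary filters

We state filter stationarity in the general form given in the appendix of Mueller et al. (2026).

**Proposition 2 (Filter stationarity).** Let $(X,Y)$ be the coordinate process on $(\mathcal X\times\mathcal Y)^{\mathbb Z}$ under a shift-invariant law. Let $\mathcal F_0$ be any sub-$\sigma$-field, and put $\mathcal F_t=\vartheta^{-t}\mathcal F_0$. Then $\pi_t=\mathbb P(X_t\in\cdot\mid\mathcal F_t)$ has a stationary version. So does $\operatorname{Var}(\varphi(X_t)\mid\mathcal F_t)$ whenever $\varphi(X_0)\in L^2$.

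The reason is that a conditional law depends only on a joint law, so one kernel serves every date. The main theorem uses the case $\mathcal F_t=\sigma(Y_s:s\le t)$.

### 3.3 Stationary randomization

**Proposition 3 (Stationary randomization).** Under (i) and (ii), there is a process $Y$ such that $(X,Y)$ is stationary and, almost surely, $Y_t=F(X_t,Y_{t-1},W_t)$ for all $t\in\mathbb Z$. If $X$ is ergodic, so is $(X,Y)$.

Propositions 2 and 3 together give the main theorem. The proof of Proposition 3 builds $Y$ as an almost sure limit and then freezes twice.

**Freezing the past.** Given $X$ and the noise before time $t$, the approximations of $Y_{t-1}$ form a deterministic convergent sequence. Along such a sequence, contraction in mean and Fatou's lemma do the job of continuity. No rate of convergence and no moment of the limit is needed.

**Freezing the parameter path.** Given $X$, events that depend on disjoint blocks of noise are independent. An invariant event can be approximated using either of two disjoint blocks, so its conditional probability is zero or one. If $X$ is ergodic, this conditional probability is also constant.

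Neither argument uses the uniformity in (ii), so the same proof gives more.

**Proposition 4 (Non-uniform contraction).** Proposition 3 remains true if the constants in (ii) are replaced by measurable functions $c(x),M(x)\in[0,\infty)$ such that

$$
\sum_{n\ge0}c(X_0)c(X_{-1})\cdots c(X_{1-n})\,M(X_{-n})<\infty\quad\text{a.s.}, \tag{3}
$$

where the product is $1$ for $n=0$.

## 4 A case study on the Heston model

Fix a step length $\Delta>0$ and a bound $v_{\max}<\infty$. Let $\mathcal P$ be the set of parameters $x=(\kappa,\bar v,\xi,\rho)$ with $\kappa,\xi\ge0$, $0\le\bar v\le v_{\max}$ and $|\rho|\le1$. The noise of one step is a pair $(B,B^\perp)$ of independent Brownian motions on $[0,\Delta]$. Put $B^\rho=\rho B+\sqrt{1-\rho^2}\,B^\perp$. For $v\ge0$, define the variance and the log-return by

$$
dV^v_s=\kappa(\bar v-V^v_s)\,ds+\xi\sqrt{V^v_s}\,dB_s,\quad V^v_0=v,
\qquad
R^v=-\frac12\int_0^\Delta V^v_s\,ds+\int_0^\Delta\sqrt{V^v_s}\,dB^\rho_s .
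$$

The update on $\mathcal Y=\mathbb R\times[0,\infty)$ is $F(x,(r,v),(B,B^\perp))=(R^v,V^v_\Delta)$.

Two standard facts make $F$ well defined. The variance equation has a pathwise unique strong solution, which is nonnegative (Ikeda and Watanabe, 1989, Chapter IV). Also, if an SDE has weak existence and pathwise uniqueness from every starting point, then its solution is a Borel function of the starting point and the Brownian path (Kallenberg, 2002, Theorem 21.14). Treating the parameters as constant coordinates, we may thus take $F$ jointly measurable.

**Proposition 5 (Randomized Heston model).**

(a) For every stationary $\mathcal P$-valued process $X$ independent of the noise, the conclusions of Proposition 3 hold.

(b) Let $\kappa_{\min}>0$, and put

$$
q=e^{-\kappa_{\min}\Delta/2},\qquad \beta=\frac{1-q}{2(1+\Delta)},\qquad h(u)=u+\sqrt u .
$$

Then $d_\beta((r,v),(\tilde r,\tilde v))=\beta|r-\tilde r|+h(|v-\tilde v|)$ is a complete separable metric. On $\{x\in\mathcal P:\kappa\ge\kappa_{\min}\}$, condition (ii) holds for $d_\beta$ with $c=(1+q)/2$, $y_*=(0,0)$ and $M=2h(v_{\max})$.

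Part (b) contains the contraction result of Mueller et al. (2026), who introduced $d_\beta$ and bounded each of $\kappa,\bar v,\xi$ away from zero and infinity. Part (a) is the purpose of that result, and it does not need (b). The return is never fed back into the update, so it suffices to solve the recursion for the variance.

## 5 Alternative proofs and related work

### 5.1 Comparison with other proofs

| Step | Mueller et al. (2026) | This paper |
|---|---|---|
| The limit exists | Stenflo's theorem, giving a.s. and $L^1$ convergence | Geometric series, a.s. convergence only |
| The limit is a solution | $L^1$ convergence at two dates and a triangle inequality | One line, by Fatou's lemma |
| Ergodicity | Ergodicity of $(X,W)$, used without proof | One approximation of an invariant event |
| Doob's theorem | Miller's theorems, which rest on Lusin–Souslin | One use of (2) replaces Lusin–Souslin |
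| Heston stationarity | Comparison theorem, a tailored metric, return estimates | Two supermartingales and a telescoping sum |

The shortest other route to existence that we know applies Banach's theorem to $\zeta\mapsto F(X_0,\zeta\circ\vartheta^{-1},W_0)$ on an $L^1$ space of non-anticipating $\mathcal Y$-valued variables. One must check that the map preserves this space and that the space is complete. The usual proof of completeness already contains our summation argument, followed by an $L^1$ passage to the limit that we avoid. That route also leaves ergodicity to be proved. The textbook proof of ergodicity for a product (see Einsiedler and Ward, 2011, Theorem 2.36) works with averaged correlations and so depends on the mean ergodic theorem.

These proofs are not long once their prerequisites are granted, and our saving is mainly in the prerequisites. There is little left to remove. For $F(x,y,w)=f(y)$, Proposition 3 gives Banach's fixed point theorem. For $F(x,y,w)=w$ and a bounded metric, it gives the ergodicity of $(X,W)$. Every proof must cover these two cases, and ours consists of a direct argument for each and one further line.

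### 5.2 Related work

**Iterated random maps.** Backward iteration is classical; see Letac (1986) and Diaconis and Freedman (1999). Mueller et al. (2026) attribute Proposition 3 to Stenflo (2001). Step 1 of our proof is the standard estimate of this literature. Wu and Shao (2004) and Doukhan and Wintenberger (2008) obtain stationary solutions as limits in mean. Iosifescu (2003) gives an operator proof of the existence of an invariant law for i.i.d. maps. Elton (1990) and Figliaggi et al. (2026) treat stationary Lipschitz maps, where the limit solves the recursion by continuity. Our Step 2 achieves the same brevity without continuity.

**Non-uniform contraction.** The closest result to Proposition 4 is Theorem 3 of Debaly and Truquet (2021), which also conditions on the parameter path. They assume an ergodic environment and logarithmic moment conditions that imply (3). They also prove convergence in conditional $L^p$ and uniqueness. Proposition 4 is a mild extension of their existence statement. Stationary laws of the square-root process under Markov switching are studied by Hou and Shao (2017).

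**Zero–one laws and filters.** Step 3 is the familiar approximation proof of the Hewitt–Savage law (Feller, 1971, Section IV.6), carried out conditionally on $X$. Filter stationarity is well known and goes back at least to Kunita (1971).

**Posterior consistency.** The frequency set and the martingale step in our proof of Proposition 1 follow Doob (1949) and Miller (2018). Turning a uniqueness property into a degenerate conditional law is also the idea behind the strong existence theorem of Yamada and Watanabe (1971). All these devices are elementary, and we claim no priority for any one of them.

## 6 Conclusion

Stationary ambiguity under contraction in mean follows from a geometric series, Fatou's lemma, and a conditional zero–one argument. Because the proof never integrates the limit, it also applies when the contraction rate depends on the parameter. For the Heston model, this removes the compactness assumptions on mean reversion and on the volatility of variance. We have not addressed how quickly a filter with a finite warm-up approaches the stationary filter, which requires assumptions on filter stability.

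## Appendix A Proofs

### A.1 Static and stationary simulators

#### A.1.1 Doob's theorem

*Proof of Proposition 1.* Write $Y=(Y_1,Y_2,\dots)$. Let $\mathcal A$ be a countable algebra generating the Borel sets of $\mathcal Y$, and consider the measurable set

$$
\Gamma=\Big\{(y,x)\in\mathcal Y^{\mathbb N}\times\mathcal X:\ \frac1n\sum_{i=1}^n\mathbf 1_A(y_i)\to p(A\mid x)\ \text{ for all }A\in\mathcal A\Big\}.
$$

By the strong law of large numbers, $(Y,X)\in\Gamma$ almost surely. Probability measures that agree on $\mathcal A$ are equal, so by injectivity each section $\Gamma_y=\{x:(y,x)\in\Gamma\}$ has at most one point. Hence $\Gamma_Y=\{X\}$ almost surely.

Let $K$ be a conditional law of $X$ given $Y$. By (2),

$$
\mathbb E\,K(Y,\Gamma_Y)=\mathbb P\big((Y,X)\in\Gamma\big)=1 .
$$

Thus $K(Y,\cdot)=\delta_X$ almost surely. Whenever $g(X)$ is integrable, martingale convergence now gives

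$$
\mathbb E[g(X)\mid\mathcal G_t]\to\mathbb E[g(X)\mid Y]=g(X)\quad\text{a.s.}
$$

The choices $g=\varphi$ and $g=\varphi^2$ give the claim on variances. Next let $g$ range over the indicators of a countable base of $\mathcal X$. Then, almost surely, the posterior mass of every open set containing $X$ tends to one. This is weak convergence to $\delta_X$. ∎

#### A.1.2 Filter stationarity

*Proof of Proposition 2.* Let $\Omega=(\mathcal X\times\mathcal Y)^{\mathbb Z}$, and regard $U_t=\vartheta^t$ as a random element of $(\Omega,\mathcal F_0)$. Then $U_t$ generates $\mathcal F_t$, and the law of $(U_t,X_t)=(U_0,X_0)\circ\vartheta^t$ does not depend on $t$. A conditional law $K$ of $X_0$ given $U_0$ is therefore also a conditional law of $X_t$ given $U_t$. So

$$
\pi_t=K(U_t,\cdot)=\pi_0\circ\vartheta^t
$$

is a stationary version of the filter. The variance of $\varphi$ under $\pi_t$ is a fixed measurable function of $\pi_t$, so it is stationary too. ∎

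#### A.1.3 Stationary randomization

*Proof of Proposition 3.* We construct $Y$ as a function of $(X,W)$, so we may work on $\mathcal X^{\mathbb Z}\times\mathcal W^{\mathbb Z}$. By (i), the joint shift $\vartheta$ preserves $\mathbb P$. Put $\Phi_t=F(X_t,\cdot,W_t)$ and $\mathcal H_t=\sigma(X,(W_s)_{s\le t})$. Since $W_t$ is independent of $\mathcal H_{t-1}$, (2) and (ii) give

$$
\mathbb E\big[d(\Phi_t(\zeta),\Phi_t(\zeta'))\mid\mathcal H_{t-1}\big]\le c\,d(\zeta,\zeta') \tag{4}
$$

for all $\mathcal H_{t-1}$-measurable $\mathcal Y$-valued $\zeta,\zeta'$. No integrability is needed, because distances are nonnegative.

*Step 1: the limit exists.* Set $Y^0_t=y_*$ and $Y^{n+1}_t=\Phi_t(Y^n_{t-1})$. Each $Y^n_t$ is $\mathcal H_t$-measurable and equals $Y^n_0\circ\vartheta^t$. We have

$$
\mathbb E\,d(Y^n_t,Y^{n+1}_t)\le Mc^n\qquad\text{for all } t,
$$

by (ii) for $n=0$ and then by (4) and induction. Hence $\sum_n d(Y^n_t,Y^{n+1}_t)<\infty$ almost surely, and $Y^n_t$ converges almost surely because $d$ is complete. Let $Y_t$ be the limit where it exists, and $y_*$ elsewhere. Then $Y_t$ is $\mathcal H_t$-measurable and equals $Y_0\circ\vartheta^t$. In particular, $(X,Y)$ is stationary.

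*Step 2: the limit is a solution.* Since $\Phi_t(Y^n_{t-1})=Y^{n+1}_t\to Y_t$ almost surely, the conditional Fatou lemma and (4) give

$$
\mathbb E\big[d(Y_t,\Phi_t(Y_{t-1}))\mid\mathcal H_{t-1}\big]\le\liminf_{n\to\infty}c\,d(Y^n_{t-1},Y_{t-1})=0 .
$$

So $Y_t=\Phi_t(Y_{t-1})$ almost surely.

*Step 3: ergodicity.* Let $X$ be ergodic. Every invariant event of $(X,Y)$ is $\vartheta$-invariant, so take $A=\vartheta^{-1}A$ and put $p=\mathbb P(A)$. Since $W$ is stationary, the function $\mathbf x\mapsto\mathbb P((\mathbf x,W)\in A)$ on $\mathcal X^{\mathbb Z}$ is shift-invariant. Hence $\mathbb P(A\mid X)=p$ almost surely.

The events that depend on $X$ and finitely many $W_t$ form a generating algebra. Given $\varepsilon>0$, choose such an event $C$ with $\mathbb P(A\triangle C)<\varepsilon$. For large $k$, the event $C'=\vartheta^{-k}C$ depends on $X$ and a disjoint set of the $W_t$. It also satisfies $\mathbb P(A\triangle C')<\varepsilon$, because $A$ is invariant. Given $X$, the two events are independent, so

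$$
\mathbb P(C\cap C')=\mathbb E\big[\mathbb P(C\mid X)\,\mathbb P(C'\mid X)\big].
$$

The left side is within $2\varepsilon$ of $p$. Each factor on the right lies in $[0,1]$ and has mean distance less than $\varepsilon$ from $\mathbb P(A\mid X)=p$. So the right side is within $2\varepsilon$ of $p^2$. As $\varepsilon$ is arbitrary, $p=p^2$. ∎

*Proof of Proposition 4.* Inequality (4) now holds with $c(X_t)$ in place of $c$. Since $\sigma(X)\subset\mathcal H_{t-1}$, the induction in Step 1 gives

$$
\mathbb E\big[d(Y^n_t,Y^{n+1}_t)\mid X\big]\le c(X_t)\cdots c(X_{t-n+1})\,M(X_{t-n}).
$$

By (3) and stationarity, these bounds are almost surely summable in $n$. Thus $\sum_n d(Y^n_t,Y^{n+1}_t)$ has a finite conditional mean, and so it is finite almost surely. The rest of the proof is unchanged. ∎

### A.2 Randomized Heston model

*Proof of Proposition 5.* Fix $x\in\mathcal P$ and $v\ge\tilde v\ge0$. The process that follows $V^{\tilde v}$ until it meets $V^v$, and follows $V^v$ afterwards, solves the variance equation from $\tilde v$. By pathwise uniqueness it equals $V^{\tilde v}$. Since the paths are continuous, $V^v\ge V^{\tilde v}$.

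By Itô's formula, $e^{\kappa s}(V^v_s-V^{\tilde v}_s)$ and $e^{\kappa s}(V^0_s-\bar v)$ are local martingales. Both are bounded below on $[0,\Delta]$, so they are supermartingales. Therefore

$$
\mathbb E|V^v_s-V^{\tilde v}_s|\le e^{-\kappa s}(v-\tilde v),
\qquad
\mathbb E V^0_s\le v_{\max}(1-e^{-\kappa s}). \tag{5}
$$

(a) Consider the variance update alone, with the Euclidean metric and base point $0$. By (5), we may take $c(x)=e^{-\kappa\Delta}$ and $M(x)=v_{\max}(1-c(x))$. The series (3) then telescopes and is at most $v_{\max}$. The proof of Proposition 4 gives a solution $V_t=V_0\circ\vartheta^t$ of the variance recursion.

Set $Y_t=F(X_t,(0,V_{t-1}),W_t)$. Its second coordinate is $V_t$ almost surely, and $F$ ignores the previous return, so $Y$ solves the full recursion. Since $Y_t=Y_0\circ\vartheta^t$, the pair $(X,Y)$ is stationary. If $X$ is ergodic, Step 3 applies.

(b) The function $h$ is continuous, increasing, concave and subadditive, with $h(0)=0$ and $h(u)\ge u$. So $d_\beta$ is a metric with the same Cauchy and convergent sequences as the Euclidean metric. It is therefore complete and separable.

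Let $a\ge b\ge0$ be continuous adapted processes with $\mathbb E(a_s-b_s)\le\delta$ on $[0,\Delta]$. Since $(\sqrt a-\sqrt b)^2\le a-b$, Itô's isometry gives

$$
\mathbb E\Big|-\frac12\int_0^\Delta(a_s-b_s)\,ds+\int_0^\Delta(\sqrt{a_s}-\sqrt{b_s})\,dB^\rho_s\Big|
\le\frac{\Delta\delta}2+\sqrt{\Delta\delta}\le(1+\Delta)h(\delta). \tag{6}
$$

First take $(a,b,\delta)=(V^v,V^{\tilde v},v-\tilde v)$. By (5), (6) and Jensen's inequality,

$$
\beta\,\mathbb E|R^v-R^{\tilde v}|+\mathbb E\,h(V^v_\Delta-V^{\tilde v}_\Delta)
\le\frac{1-q}2h(\delta)+h(q^2\delta)\le\frac{1+q}2h(\delta).
$$

This is the contraction bound, because $h(\delta)\le d_\beta((r,v),(\tilde r,\tilde v))$. Now take $(a,b,\delta)=(V^0,0,v_{\max})$. In the same way,

$$
\beta\,\mathbb E|R^0|+\mathbb E\,h(V^0_\Delta)\le2h(v_{\max}),
$$

which is the second bound in (ii) at $y_*=(0,0)$. ∎
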